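# Testing the effect of marks in Hawkes processes with an unknown link: minimax rates, and an inhibited process with Poisson event times

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual tests of whether marks act on a Hawkes process assume a parametric link between a mark and the jump of the intensity. We determine what can be done without this assumption, for a stationary univariate process with exponential memory and i.i.d. marks of known law, observed during a time $T$.

In the self-exciting case, let the baseline be of order $M\ge1$, the decay of order one, and the branching ratio bounded away from $0$ and $1$. For bounded links that are constant on $K$ given equiprobable cells, the smallest detectable variance of the link is of order $\sqrt{\min(K,MT)}/T$. It becomes $\sqrt{\min(K,T)}/T$ when the decay is known. Over all links with a bounded sixth moment, the optimal rate is $\sqrt{M/T}$, and a test that never reads the marks attains it. A variant loses a factor $\log T$ and applies to any kernel with an exponential tail.

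With inhibition, no such guarantee is possible. We construct a purely inhibiting marked process, with a link that vanishes for some marks, whose event times are exactly Poisson.

## 1 Introduction

**State of the art.** In a marked Hawkes process, an event with mark $\kappa$ changes the intensity in proportion to $\phi(\kappa)$. The function $\phi$ is called the link. Bonnet, Dion-Blanc and Sadeler Perrin (2024) study Wald, score, bootstrap and goodness-of-fit procedures for deciding whether $\phi$ is constant, with $\phi(x)$ proportional to $e^{\gamma x}$ or $x^\gamma$. In one of their experiments, the goodness-of-fit test does not separate marked from unmarked models. They also consider a marked model with inhibition, whose statistical theory they leave open.

For parametric links, Clinet et al. (2021) obtain the null distribution of the score test and its power when $\gamma$ is of order $T^{-1/2}$, so that the variance of the link is of order $1/T$. Schoenberg (2022) estimates event productivities without a parametric form. We know of no minimax rate for testing the effect of marks.

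Other work asks when two different models look alike. Hawkes (1971) found Hawkes and Cox processes with the same spectrum, and the spectrum of a marked process is given by Brémaud and Massoulié (2002). Jung and Lee (2026) use third cumulants to separate cross-excitation from a common signal with the same spectrum. Petrillo (2026) determines when a self-exciting process is exactly Cox, and also treats discarded marks. Cumulants of Hawkes processes are computed by Jovanović et al. (2015) and used for kernel-free estimation by Achab et al. (2018).

The closest rates come from Gaussian regression with $n$ observations and $p$ covariates. There, the squared detection boundary for dense signals is $\sqrt{\min(p,n)}/n$ when the noise variance is known, and an unknown variance can make detection harder (Ingster et al., 2010; see also Baraud, 2002).

**Our contribution.** We work with stationary univariate processes and i.i.d. marks.

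First, for self-exciting exponential processes, we prove matching upper and lower bounds in the duration, the event rate and the dimension of the link. The decay plays the part of the noise variance in regression: an unknown link can be traded for a faster decay. We bound the resulting distance in total variation, with the marks observed.

Second, we prove an inequality between the first three cumulants of the counts of a linear process. It holds for every kernel and is strict exactly when the marks have an effect. It leads to a test that is rate-optimal over unstructured links.

Third, we show that inhibition can cancel the effect of the marks on the event times completely. No test of the Poisson hypothesis then has uniform power over unstructured links, however long the record.

**Organization of the article.** Section 2 defines the model. Section 3 states the bounds and the examples, Section 4 gives the tests, and Section 5 discusses limitations. The proofs are in the appendices.

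## 2 Exponential Hawkes processes with an unknown link

**Notation.** The marks $\kappa_i$ are i.i.d., with a known atomless law $\mu$ on a Polish space. We write $\mu(f)=\int f\,d\mu$. Up to a Borel isomorphism, $\mu$ is uniform on $[0,1]$. A *link* is a function $\phi\ge0$ with $\mu(\phi)=1$. The size of the mark effect is
$$v(\phi)=\mu\big((\phi-1)^2\big).$$

**The model.** For $\theta=(m,a,b)$ with $m>0$ and $|a|<b$, the process $N=(T_i,\kappa_i)_i$ has intensity
$$\lambda(t)=\Big(m+a\sum_{T_i<t}e^{-b(t-T_i)}\phi(\kappa_i)\Big)_+ .\tag{1}$$
It has a unique stationary version of finite mean intensity (Massoulié, 1998). We denote by $P_{\theta,\phi}$ the law of its times **and marks** on $(0,T]$. When $a\ge 0$, we set
$$n=a/b,\qquad\beta=b-a,\qquad\bar\lambda=m/(1-n).$$

We also use the linear model with a general kernel,
$$\lambda(t)=m+n\sum_{T_i<t}w(t-T_i)\phi(\kappa_i),\tag{2}$$
where $0\le n<1$ and $w$ is a probability density on $\mathbb R_+$. This is a Poisson cluster process (Hawkes and Oakes, 1974). Clusters start at rate $m$. An event with mark $\kappa$ has a Poisson number of children with mean $n\phi(\kappa)$, born after independent delays of density $w$.

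**The testing problem.** Fix $A\ge3$. For $M\ge1$, let
$$\Theta_M=\{\theta:\ M/A\le m\le AM,\ \ 1/A\le b\le A,\ \ 1/A\le a/b\le1-1/A\}.$$
Up to constants, $T$ counts memory lengths and $MT$ counts events.

For $2\le K<\infty$, fix a partition $B_1,\dots,B_K$ with $\mu(B_k)=1/K$. Let $\Phi_K$ be the set of links that are constant on each cell and bounded by $A$. Let $\Phi_\infty$ be the set of all links with $\mu(\phi^6)\le A^6$. The minimax risk over a class $\Phi$ is
$$\mathcal R(\rho,\Phi)=\inf_{\text{tests}}\Big\{\sup_{\theta\in\Theta_M}P_{\theta,1}(\text{reject})+\sup_{\theta\in\Theta_M,\ \phi\in\Phi,\ v(\phi)\ge\rho}P_{\theta,\phi}(\text{accept})\Big\},$$
where an empty supremum is zero.

**Definition 2.1.** We call $r$ the *minimax rate* if, for every $\varepsilon\in(0,1)$, there are $c,C>0$, independent of $T$, $M$ and $K$, such that for all $T,M\ge1$,
$$\mathcal R\big(c\min(r,1),\Phi\big)\ge1-\varepsilon,\qquad\mathcal R(Cr,\Phi)\le\varepsilon .$$

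## 3 Theoretical limits of the tests

### 3.1 Minimax rates under excitation

**Theorem 3.1.** *For $K\in\{2,3,\dots,\infty\}$, the minimax rate over $\Phi_K$ is*
$$r=\frac{\sqrt{\min(K,MT)}}{T}.$$
*If $\Theta_M$ is restricted to $b=1$, the minimax rate is $\sqrt{\min(K,T)}/T$.*

For fixed $K$, this is the parametric order $1/T$, and a higher event rate does not improve it. Over $\Phi_\infty$ with an unknown decay, a higher event rate makes the problem harder: a small fixed effect can be detected uniformly, with errors tending to zero, if and only if $T/M\to\infty$.

**Corollary 3.2.** *Let $\mu$ be uniform on $[0,1]^q$ and let $s>0$. Consider the links bounded by $A$ such that $\phi-1$ is in the unit Hölder ball of order $s$. With constants that also depend on $s$ and $q$, the minimax rate is*
$$\min\big(T^{-4s/(4s+q)},\ \sqrt{M/T}\big).$$

In particular, for bounded $M$ and $s\le q/4$, recording the marks does not improve the rate.

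### 3.2 An unmarked twin

Given $0<a<b$ and $v\ge0$, define $\theta'=(m',a',b')$ by
$$b'=\sqrt{b^2+a^2v},\qquad a'=a+b'-b,\qquad m'=mb/b'.\tag{3}$$
The parameters $\theta$ and $\theta'$ have the same $\beta$ and $\bar\lambda$. It follows from the known spectrum that the event times under $(\theta,\phi)$ with $v(\phi)=v$ have the same covariance as under $(\theta',1)$. The next theorem compares the full laws.

Let $\psi_1,\dots,\psi_J$ have disjoint supports and satisfy
$$|\psi_k|\le1,\qquad\mu(\psi_k)=0,\qquad\mu(\psi_k^2)=\sigma^2/J,$$
so that $\sigma\le1$. Let $\xi_1,\dots,\xi_J$ be independent and uniform on $[-h,h]$, with $0<h\le1$. Put $\phi_\xi=1+\sum_k\xi_k\psi_k$.

**Theorem 3.3.** *Let $0<a<b\le m$ and $T\ge1$, and define $\theta'$ by (3) with $v=\sigma^2h^2/3$. There is $C=C(a,b)$ such that*
$$d_{TV}\big(\mathbb E_\xi P_{\theta,\phi_\xi},\,P_{\theta',1}\big)\le Cx\log(e/x)\qquad\text{if }x:=h^2\Big(\frac T{\sqrt J}+\sqrt{\frac Tm}\Big)\le1,$$
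$$d_{TV}\big(P_{\theta,1},\,P_{\theta',1}\big)\le Cy\log(e/y)\qquad\text{if }y:=h^2\sqrt T\le1 .$$

Take $h=\sigma=1$, $J/T^2\to\infty$ and $m/T\to\infty$. The first distance tends to zero, while $b'\ne b$ and $a'/b'\neq a/b$ stay fixed. In this regime, neither the decay nor the branching ratio has an estimator that is consistent uniformly over bounded links.

### 3.3 An inequality between cumulants

Let $X_j$ be the number of events in $((j-1)\ell,j\ell]$, for a bin width $\ell>0$. Define
$$F=\sum_{j\in\mathbb Z}\frac{\operatorname{Cov}(X_0,X_j)}{\mathbb EX_0},\qquad G=\sum_{j,k\in\mathbb Z}\frac{\operatorname{cum}(X_0,X_j,X_k)}{\mathbb EX_0},\qquad\Delta=G-3F^2+2F^{3/2}.$$

**Proposition 3.4.** *In model (2), suppose that $\mu(\phi^3)<\infty$ and write $v=v(\phi)$. For every $w$ and $\ell$,*
$$F=\frac{1+n^2v}{(1-n)^2},\qquad\Delta\ge\frac{2n^2v}{(1-n)^3}.$$
*Moreover, $\Delta=0$ when $n^2v=0$.*

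### 3.4 Inhibition that leaves no trace

We take $b=1$, which only fixes the unit of time.

**Theorem 3.5.** *(i) For $m\ge3$, let*
$$a=-\frac{1+e^{-m}(m+2)/(m-2)}{m-1+e^{-m}}\in(-1,0).$$
*There is a nonconstant link $\phi$, with finite moments of every order less than $m-1$, for which the stationary event times of (1) form exactly a Poisson process of rate $m-1$.*

*(ii) Fix $p\in(1/2,1)$ and $a=-(1-p)/p$. Let the marks be standard exponential, and let*
$$\phi(\kappa)=\frac{(\kappa-\kappa_0)_+}{1-p},\qquad e^{-\kappa_0}=1-p .$$
*For $m,T\ge1$, the stationary event times on $(0,T]$ are within $CTe^{-cm}$, in total variation, of a Poisson process of rate $pm$. The constants $c,C>0$ depend only on $p$.*

Both links vanish on a set of positive probability. The inhibition need not be weak: for $m=3$ in (i), we have $a\approx-0.61$, and the event rate falls from $3$ to $2$. Informally, an event may lower the intensity, but its occurrence is also evidence that the intensity was high. The two effects balance.

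Observing the marks does not restore uniform power.

**Corollary 3.6.** *Take $\theta$ and $\phi$ from Theorem 3.5(i), and any $T$. Suppose that a test, based on times and marks, has level $\alpha$ under the Poisson process of rate $m-1$ with independent marks. Then the infimum of its power, over the links having the same distribution as $\phi$, is at most $\alpha$. In the setting of (ii), the same holds with rate $pm$ and bound $\alpha+CTe^{-cm}$.*

For $m>7$, the link in (i) has a sixth moment. The contrast with Theorem 3.1 therefore does not come from the moment condition.

## 4 Test procedures

In this section, $C_0$ and $C_1$ are constants. A test accepts if its statistic is undefined.

### 4.1 A test that uses the marks

Let $u=(u_1,\dots,u_K)$ be bounded functions that are centered and orthonormal in $L^2(\mu)$. Take $\ell=1$ and $p=\lfloor T/4\rfloor$.

> **Test 1.** $H_0:\phi\equiv1$ against $H_1:\mu(u\phi)\ne0$.
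> 1. Compute $H_j=\sum_{j-1<T_i\le j}u(\kappa_i)$ and $V_j=H_j\,(X_{j+1}-X_{j-1})$.
> 2. Compute $W_1=p^{-1}\sum_{j=2}^{p+1}V_j$ and $W_2=p^{-1}\sum_{j=3p}^{4p-1}V_j$.
> 3. Reject if $\langle W_1,W_2\rangle>C_0M^2\sqrt K/T$.

### 4.2 Tests that use only counts

For $j,k\ge0$, put
$$c_j=\frac{\operatorname{Cov}(X_0,X_j)}{\mathbb EX_0},\qquad c_{j,k}=\frac{\operatorname{cum}(X_0,X_j,X_{j+k})}{\mathbb EX_0}.$$
Let $p=\lfloor T/\ell\rfloor-3$ and $\bar X=p^{-1}\sum_{i=1}^pX_i$. For $j\le2$ and $k\le1$, set
$$\hat c_{j,k}=\frac1{p\bar X}\sum_{i=1}^p(X_i-\bar X)(X_{i+j}-\bar X)(X_{i+j+k}-\bar X).$$
Define $\hat c_j$ in the same way, without the last factor.

For exponential memory and $\ell=1$, finitely many lags determine $F$ and $G$. We prove in Appendix C that
$$\begin{gathered}z:=e^{-\beta}=\frac{c_2}{c_1},\qquad F=c_0+\frac{2c_1}{1-z},\qquad d_j:=3c_{j,0}+\frac{6c_{j,1}}{1-z},\\ G=c_{0,0}+\frac{3c_{0,1}}{1-z}+\frac{d_2+(1-z-z^2)d_1}{(1-z)(1-z^2)}.\end{gathered}\tag{4}$$

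> **Test 2 (exponential kernel).** $H_0:v(\phi)=0$ against $H_1:v(\phi)>0$.
> 1. With $\ell=1$, insert the empirical cumulants in (4) to get $\hat z,\hat F,\hat G$.
> 2. Reject if $\hat G-3\hat F^2+2\hat F^{3/2}>C_0\sqrt{M/T}$.
> 3. If it is known that $b=1$, reject instead if $(\log\hat z)^2\hat F-1>C_0/\sqrt T$.

> **Test 3 (unknown kernel).** $H_0:n^2v(\phi)=0$ against $H_1:n^2v(\phi)>0$.
> 1. With $\ell=C_1\log T$, compute $\hat F=\hat c_0+2\hat c_1$ and $\hat G=\hat c_{0,0}+3\hat c_{0,1}+3\hat c_{1,0}$.
> 2. Reject if $\hat G-3\hat F^2+2\hat F^{3/2}>C_0(\log T)\sqrt{M/T}$.

**Theorem 4.1.** *For every $\varepsilon>0$, there are $C_0,C_1,C$, depending only on $A$ and $\varepsilon$, such that both error probabilities are at most $\varepsilon$ in each case below. We assume that $T\ge2$ and that the stated separation is at most $A^2$, since otherwise the alternative is empty.*

1. *Test 1, for $\theta\in\Theta_M$, against links $\phi\le A$ with $|\mu(u\phi)|^2\ge C\sqrt K/T$.*
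2. *Test 2, for $\theta\in\Theta_M$, against $\phi\in\Phi_\infty$ with $v(\phi)\ge C\sqrt{M/T}$. If $b=1$ is known, $v(\phi)\ge C/\sqrt T$ suffices.*
3. *Test 3, in model (2) with $M/A\le m\le AM$, $0\le n\le1-1/A$ and $\int_t^\infty w\le Ae^{-t/A}$ for all $t\geq 0$, against $\phi\in\Phi_\infty$ with $n^2v(\phi)\ge C(\log T)\sqrt{M/T}$.*

## 5 Discussion

Under excitation, the parametric link used by Bonnet et al. (2024) can be removed, at the cost given by Theorem 3.1. The exponential kernel can be removed as well, for at most a further factor $\log T$. We do not know whether this factor is necessary.

Under inhibition, uniform power requires a restriction on the link that goes beyond its distribution. Corollary 3.6 does not contradict the identifiability of a fixed link from observed marks.

The upper bounds are univariate and rely on independent marks and a constant baseline. The constants are not sharp. The thresholds come from Chebyshev's inequality and would need calibration in practice, and we have not run a numerical study.

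## References

- Achab, M., Bacry, E., Gaïffas, S., Mastromatteo, I. and Muzy, J.-F. (2018). Uncovering causality from multivariate Hawkes integrated cumulants. *J. Mach. Learn. Res.* 18.
- Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.
- Bonnet, A., Dion-Blanc, C. and Sadeler Perrin, M. (2024). Testing procedures based on maximum likelihood estimation for marked Hawkes processes. arXiv:2410.05008.
- Brémaud, P. (1981). *Point Processes and Queues*. Springer.
- Brémaud, P. and Massoulié, L. (2002). Power spectra of general shot noises and Hawkes point processes with a random excitation. *Adv. Appl. Probab.* 34.
- Clinet, S., Dunsmuir, W., Peters, G. and Richards, K.-A. (2021). Asymptotic distribution of the score test for detecting marks in Hawkes processes. *Stat. Inference Stoch. Process.* 24.
- Hawkes, A. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58.
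- Hawkes, A. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11.
- Ingster, Yu., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.
- Jovanović, S., Hertz, J. and Rotter, S. (2015). Cumulants of Hawkes point processes. *Phys. Rev. E* 91.
- Jung, J. and Lee, K. (2026). Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.
- Kelly, F. (1979). *Reversibility and Stochastic Networks*. Wiley.
- Massoulié, L. (1998). Stability results for a general class of interacting point processes dynamics, and applications. *Stochastic Process. Appl.* 75.
- Petrillo, G. (2026). When is a Hawkes process a Cox process? arXiv:2612.26908.
- Schoenberg, F. (2022). Nonparametric estimation of variable productivity Hawkes processes. *Environmetrics* 33.
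- Stein, C. (1986). *Approximate Computation of Expectations*. IMS.

## Appendix A. Proof of Theorem 3.3

In stochastic differentials, processes are right-continuous and integrands are left limits. Let $\tilde N(dt,d\kappa)=N(dt,d\kappa)-\lambda(t)\,dt\,\mu(d\kappa)$, and let $d\tilde N$ be its integral over the marks. For $a>0$,
$$d\lambda=-\beta(\lambda-\bar\lambda)\,dt+a\int\phi(\kappa)\,\tilde N(dt,d\kappa).\tag{5}$$
The stationary intensity therefore has mean $\bar\lambda$ and variance $a^2\bar\lambda\mu(\phi^2)/(2\beta)$.

We use two standard facts (Brémaud, 1981). First, the intensity in the observed filtration is the conditional expectation of the intensity in any larger filtration. Second, consider two processes with mark law $\mu$ and observed intensities $\lambda_1$ and $\lambda_2\ge m_2>0$. The likelihood formula on $(0,t]$ and Pinsker's inequality give
$$2d_{TV}^2\le \mathbb E_1\!\int_0^t\Big(\lambda_1\log\frac{\lambda_1}{\lambda_2}-\lambda_1+\lambda_2\Big)ds\le\frac1{m_2}\int_0^t\mathbb E_1(\lambda_1-\lambda_2)^2ds.\tag{6}$$

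**Lemma A.1.** *Let $0<a<b$. Start the process from $\lambda(0)=x\ge m$ or from $\lambda(0)=y\ge m$. The two laws of $N$ on $(L,\infty)$ are within $|x-y|e^{-\beta L}/(2\sqrt{bm})$ in total variation.*

*Proof.* Along a given path, the two intensities differ by $|x-y|e^{-bt}$. Hence (6) gives the result for $L=0$. For general $L$, construct both processes by thinning the same marked Poisson measure. Their intensities remain ordered, so (5) shows that the mean absolute difference at time $L$ is $|x-y|e^{-\beta L}$. Apply the case $L=0$ and the Markov property. ∎

In the rest of this appendix, $\lesssim$ hides constants that depend only on $a$ and $b$. Put
$$\delta=b'-b=\frac{a^2v}{b+b'}\lesssim h^2,\qquad\tau_k=\frac{h^2-\xi_k^2}2,\qquad\text{so that }\ \sigma^2\mathbb E\tau_k=v.$$

**Step 1: initial conditions.** Let $J_0=\min(J,\lfloor2\bar\lambda/b\rfloor)\ge1$. Define $\zeta_k\ge0$ by
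$$\zeta_k^2=\frac{\sigma^2\bar\lambda}{(b+b')J_0}\,\mathbf 1_{k\le J_0}.$$
Given $\xi$, run the process $(\theta,\phi_\xi)$ from $\lambda(0)=\bar\lambda+a\sum_k\xi_k\zeta_k$. We have
$$|\lambda(0)-\bar\lambda|\le a\sqrt{\bar\lambda J_0/(2b)}\le a\bar\lambda/b=\bar\lambda-m.$$
Thus $m\le\lambda(0)\le2\bar\lambda$, and $\lambda\ge m$ at all times.

Expectations below include $\xi$. Since $\phi_\xi\le2$, the process is dominated by a linear birth process. All moments below are therefore finite, and the local martingales are martingales.

Let $N_k(t)=\sum_{0<T_i\le t}\psi_k(\kappa_i)$. In the filtration that includes $\xi$, the processes $\tilde N,N_1,\dots,N_J$ are pairwise orthogonal martingales, with $d\langle N_k\rangle=\sigma^2\lambda\,dt/J$. Define
$$dZ_k=-bZ_k\,dt+dN_k,\qquad dZ'_k=-b'Z'_k\,dt+dN_k,\qquad Z_k(0)=Z'_k(0)=\zeta_k .$$
These processes are adapted to the observed filtration $(\mathcal G_t)$. For a fixed observed path, $\partial\lambda(t)/\partial\xi_k=aZ_k(t)$. The derivative in $\xi_k$ of the log-likelihood up to time $t$ is therefore
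$$D_k(t)=a\int_0^t\frac{Z_k}{\lambda}\,d\tilde N .$$

**Step 2: integration by parts.** Let $\lambda'\ge m'$ be the intensity of the model $(\theta',1)$, evaluated on the same path and started from $\bar\lambda$. Since $b'm'=bm$ and $a'-a=\delta$,
$$d(\lambda-\lambda')=-b'(\lambda-\lambda')\,dt-\delta\,d\tilde N+a\sum_k\xi_k\,dN_k.$$
Solving this equation gives
$$\lambda(t)-\lambda'(t)=a\sum_k\xi_kZ'_k(t)-\delta\int_0^te^{-b'(t-s)}d\tilde N .$$

We now use the integration by parts of Stein (1986). The density of $\xi$ given $\mathcal G_t$ is proportional to the likelihood, which is smooth and positive on $[-h,h]^J$. The function $\tau_k$ vanishes at $\xi_k=\pm h$ and has derivative $-\xi_k$. Hence
$$\mathbb E[\xi_k\mid\mathcal G_t]=\mathbb E[\tau_kD_k(t)\mid\mathcal G_t].$$
It follows that
$$\mathbb E[\lambda(t)\mid\mathcal G_t]-\lambda'(t)=\mathbb E[U(t)\mid\mathcal G_t],\qquad U(t)=a\sum_k\tau_kZ'_k(t)D_k(t)-\delta\int_0^te^{-b'(t-s)}d\tilde N.\tag{7}$$

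Put $Q=\sum_k\tau_kZ_kZ'_k$. We have $U(0)=0$, and the product rule gives
$$dU=-b'U\,dt+\frac{a^2Q-\delta\lambda}{\lambda}\,d\tilde N+a\sum_k\tau_k\Big(D_k+\frac{aZ_k}\lambda\Big)dN_k.\tag{8}$$
Step 4 shows that the choice (3) cancels the leading part of $a^2Q-\delta\lambda$.

**Step 3: moment bounds.** Write $|\cdot|$ for the Euclidean norm in $\mathbb R^J$. Equation (5) and the Itô isometry give
$$\mathbb E\lambda=\bar\lambda,\qquad\mathbb E(\lambda-\bar\lambda)^2\lesssim m,\qquad\mathbb E|Z|^2+\mathbb E|Z'|^2\lesssim m,\qquad\mathbb E|D(t)|^2\lesssim t.\tag{9}$$

The drift of $\lambda|Z|^2$ is
$$\beta(\bar\lambda-\lambda)|Z|^2+\lambda\big(\sigma^2\lambda-2b|Z|^2\big)+a\lambda\sum_k\mu\big(\phi_\xi(2Z_k\psi_k+\psi_k^2)\big).$$
Since $|\mu(\phi_\xi\psi_k)|\le1/J$, the last sum is at most $2|Z|+2$. By (9), the function $f(t)=\mathbb E[\lambda|Z|^2]$ satisfies $f'\le-\beta f+Cm^2$, with $f(0)\lesssim m^2$. The same argument applies to $Z'$.

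The drift of $\lambda|D|^2$ is
$$\beta(\bar\lambda-\lambda)|D|^2+a^2|Z|^2+2a^2\langle D,Z\rangle+a^3|Z|^2/\lambda .$$
Thus $g(t)=\mathbb E[\lambda|D|^2]$ satisfies $g'\le-\beta g+Cm(1+t)$, with $g(0)=0$. We conclude that
$$\mathbb E\big[\lambda(|Z|^2+|Z'|^2)\big]\lesssim m^2,\qquad\mathbb E\big[\lambda|D|^2\big]\lesssim m(1+t).\tag{10}$$

**Step 4: concentration of $Q$.** Let $\bar Q=v\bar\lambda/(b+b')$ and $\bar\tau=J^{-1}\sum_k\tau_k$. The choice of $\zeta$ gives $\mathbb EQ(0)=\bar Q$ and
$$\operatorname{Var}Q(0)\lesssim h^4m^2/J_0\lesssim h^4(m+m^2/J).$$

At an event with mark $\kappa$, the process $Q$ jumps by $\sum_k\tau_k\big((Z_k+Z'_k)\psi_k(\kappa)+\psi_k(\kappa)^2\big)$. Under $\mu$, this jump has mean $\sigma^2\bar\tau$. Because the supports are disjoint, its second moment is $\lesssim h^4\big(1+(|Z|^2+|Z'|^2)/J\big)$. Therefore
$$d(Q-\bar Q)=-(b+b')(Q-\bar Q)\,dt+(\sigma^2\bar\tau\lambda-v\bar\lambda)\,dt+dR,$$
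where $R$ is a martingale. By (10), $\frac d{dt}\mathbb E\langle R\rangle_t\lesssim h^4(m+m^2/J)$. Also,
$$\mathbb E(\sigma^2\bar\tau\lambda-v\bar\lambda)^2\lesssim h^4\,\mathbb E(\lambda-\bar\lambda)^2+\bar\lambda^2\operatorname{Var}\bar\tau\lesssim h^4(m+m^2/J).$$
Solving the linear equation gives the same bound for $\mathbb E(Q-\bar Q)^2$, uniformly in $t$. Since $a^2\bar Q=\delta\bar\lambda$,
$$\mathbb E(a^2Q-\delta\lambda)^2\le2a^4\mathbb E(Q-\bar Q)^2+2\delta^2\mathbb E(\lambda-\bar\lambda)^2\lesssim h^4(m+m^2/J).\tag{11}$$

**Step 5: conclusion.** By (8) and orthogonality,
$$\mathbb EU(t)^2=\int_0^te^{-2b'(t-s)}\,\mathbb E\Big[\frac{(a^2Q-\delta\lambda)^2}\lambda+\frac{a^2\sigma^2\lambda}J\sum_k\tau_k^2\Big(D_k+\frac{aZ_k}\lambda\Big)^2\Big]ds .$$
By (9)–(11) and $\lambda\ge m$, this is $\lesssim h^4\big(1+m(1+t)/J\big)$.

Apply (6) and (7) on $(0,L+T]$, and note that $L+T\le(1+L)T$. With our initial conditions, the mixture and the twin are at distance $\lesssim(1+L)x$.

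The initial intensities and the stationary ones are all within $O(\sqrt m)$ of $\bar\lambda$ in mean. By Lemma A.1, replacing both laws on $(L,L+T]$ by their stationary versions costs $O(e^{-\beta L})$. Taking $L=\beta^{-1}\log(1/x)$ proves the first bound.

For the second bound, run $(\theta,1)$ from $\bar\lambda$. Then $\lambda-\lambda'=-\delta\int_0^te^{-b'(t-s)}d\tilde N$, which has second moment $\lesssim h^4m$. Inequality (6) and Lemma A.1 give a distance $\lesssim(1+L)y+e^{-\beta L}$. Take $L=\beta^{-1}\log(1/y)$. ∎

## Appendix B. Proof of Proposition 3.4

Let $S$ be the size of a cluster, $s_k=\mathbb ES^k$, and $S(f)$ the sum of $f$ over the marks of the cluster. Let $X_j(f)$ be the sum of $f$ over the marks in bin $j$.

A joint cumulant of sums over a Poisson process is the integral of the product of the summands. Apply this to the Poisson process of clusters, and sum over the bins. This gives
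$$\sum_{j_2,\dots,j_k}\big|\operatorname{cum}\big(X_0(f_1),X_{j_2}(f_2),\dots,X_{j_k}(f_k)\big)\big|\le m\ell\ \mathbb E\prod_{i=1}^kS(|f_i|).\tag{12}$$
When every $f_i$ equals $1$, the cumulants are nonnegative and equality holds. Thus $F=s_2/s_1$ and $G=s_3/s_1$, with $s_1=1/(1-n)$.

Let $\eta=n(\phi(\kappa)-1)$, where $\kappa$ is the mark of the root. Given $\eta$, the variable $S-1$ is compound Poisson, with cumulants $(n+\eta)s_k$. Hence $s_k$ equals $ns_k$ plus a polynomial in $s_1,\dots,s_{k-1}$ and in the moments of $n\phi$ up to order $k$. Applying this recursion to clusters truncated at a finite generation shows that $s_k<\infty$ if $\mu(\phi^k)<\infty$. It also gives
$$s_6\le C(A)\qquad\text{for }\phi\in\Phi_\infty\text{ and }n\le1-1/A.\tag{13}$$

Put $\omega=\mathbb E\eta^2=n^2v$. Since $\mathbb E[S\mid\eta]=s_1(1+\eta)$,
$$s_2=ns_2+s_1^2(1+\omega),\qquad s_3=ns_3+3s_1s_2(n+\omega)+s_1^3\big(1+3\omega+\mathbb E\eta^3\big).$$
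The first equation gives $F=s_1^2(1+\omega)$. In the second, write $n+\omega=1+\omega-1/s_1$ to obtain $G=3F^2+s_1^3(\mathbb E\eta^3-2)$. Therefore
$$\Delta=s_1^3\Big(\mathbb E\eta^3+2\big((1+\omega)^{3/2}-1\big)\Big).$$
This vanishes when $\omega=0$. In general, $\eta\ge-1$ gives $\mathbb E\eta^3\ge-\omega$, and convexity gives $(1+\omega)^{3/2}-1\ge3\omega/2$. Hence $\Delta\ge2\omega s_1^3$. ∎

## Appendix C. Proof of Theorem 4.1

Constants now depend only on $A$ and $\varepsilon$, and all $O_P$ bounds are uniform over the stated classes. The separation is at most $A^2$. By increasing $C$, we may therefore assume that the relevant rate is small and that $T$ is large.

**Test 1: the mean.** Put $g=\mu(u\phi)$. The vector $H_j$ is a martingale increment, so $\mathbb E[H_jX_{j-1}]=0$. By (5), for $t\ge j$,
$$\mathbb E[H_j\lambda(t)]=a\bar\lambda g\int_{j-1}^je^{-\beta(t-s)}ds .$$
Integrating over $t\in(j,j+1]$ gives $\mathbb EV_j=\gamma g$, where $\gamma=a\bar\lambda(1-e^{-\beta})^2/\beta^2\asymp M$.

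**Test 1: the variance.** Let $f=\langle e,u\rangle$ for a unit vector $e$, so that $\mu(f^2)=1$. Explore a cluster in breadth-first order, using i.i.d. pairs $(\kappa_i,o_i)$ of marks and offspring numbers. The event $S=k$ implies $o_1+\dots+o_k=k-1$.

Since $\phi\le A$ and $n\le1-1/A$, there are $s>0$ and $\varrho<1$, depending only on $A$, with $\mathbb Ee^{s(o_1-1)}\le\varrho$. For $i\le k$,
$$\mathbb E\big[f(\kappa_i)^2\mathbf 1_{S=k}\big]\le\mathbb E\big[f(\kappa_1)^2e^{so_1}\big]\varrho^{k-1}\lesssim\varrho^{k-1}.$$
Consequently,
$$\mathbb E\big[S(|f|)^2S^2\big]\le\mathbb E\big[S(f^2)S^3\big]\lesssim\sum_kk^4\varrho^{k-1}\lesssim1.$$

The variables $I_j=X_j(f)$ and $Y_j=X_{j+1}-X_{j-1}$ are centered, so
$$\operatorname{Cov}(I_0Y_0,I_jY_j)=\operatorname{cum}(I_0,Y_0,I_j,Y_j)+\mathbb E[I_0I_j]\,\mathbb E[Y_0Y_j]+\mathbb E[I_0Y_j]\,\mathbb E[Y_0I_j].$$
By (12), the sum over $j$ of the absolute values is $\lesssim M^2$. The common covariance matrix $\Sigma$ of $W_1$ and $W_2$ therefore has operator norm $\lesssim M^2/T$.

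**Test 1: conclusion.** The vectors $W_1$ and $W_2$ use time intervals separated by $2p-4$. By Lemma A.1 and the Markov property, their joint law is within $O(e^{-cT})$ of the product of its marginals. Under that product law, $\langle W_1,W_2\rangle$ has mean $\gamma^2|g|^2$ and variance
$$\operatorname{tr}\Sigma^2+2\gamma^2g^\top\Sigma g\lesssim M^4\big(K/T^2+|g|^2/T\big).$$
Under the null, $g=0$. Chebyshev's inequality proves part 1.

**Empirical cumulants.** Let $\ell\ge1$, $B=M\ell$ and $\tilde X_j=X_j-\mathbb EX_j$. By (12) and (13), the cumulants of the counts up to order six have sums over the lags $\lesssim B$.

Consider a product of $k\le3$ variables $\tilde X$ at fixed lags, and a translate of this product. Their covariance is a sum of products of cumulants. The sum runs over the partitions of the $2k$ factors that have no singleton and have a block meeting both products. Such a partition has at most $k$ blocks. Sum one connecting block over the translation, and bound each other block by $CB$. This shows that an average of $p$ consecutive products has variance $\lesssim B^k/p$.

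In particular, $\bar X-\mathbb EX_0=O_P(\sqrt{B/p})$. Centering at $\bar X$ changes the second-order averages by $O_P(B/p)$ and the third-order averages by $O_P(\sqrt{B^3/p})$. Since $\mathbb EX_0\asymp B$ and the $c_j$, $c_{j,k}$ are bounded, we obtain for large $p$
$$\hat c_j-c_j=O_P\big(\sqrt{\ell/T}\big),\qquad\hat c_{j,k}-c_{j,k}=O_P\big(\ell\sqrt{M/T}\big).\tag{14}$$

**Proof of (4).** Let $\ell=1$ and $z=e^{-\beta}$. Equation (5) gives, for $j\ge1$,
$$c_j=\Big(a+\frac{a^2\mu(\phi^2)}{2\beta}\Big)\frac{(1-z)^2}{\beta^2}\,z^{j-1}.\tag{15}$$
This proves the formulas for $z$ and $F$.

For $k\ge1$, the conditional mean of $\tilde X_{j+k}$ given the past at time $j$ is $(\lambda(j)-\bar\lambda)z^{k-1}(1-z)/\beta$. Hence $c_{j,k}=z^{k-1}c_{j,1}$. Sorting the three bin indices in the definition of $G$ gives
$$G=c_{0,0}+\frac{3c_{0,1}}{1-z}+\sum_{j\ge1}d_j.$$

Started from $\lambda(0)=x$, the process is a cluster process with immigration rate $m+(x-m)e^{-bt}$. The means and covariances of its counts, and of $\lambda(1)$, are therefore affine in $x$. It follows that $q_k(x)=\mathbb E^x[\tilde X_1\tilde X_{1+k}]$ is a polynomial of degree at most two.

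Let $\mathsf P$ be the transition operator of $\lambda$ over one unit of time. It preserves these polynomials, and modulo constants its eigenvalues on them are $z$ and $z^2$. For $j\ge1$,
$$\bar\lambda c_{j,k}=\mathbb E\big[\tilde X_0\,(\mathsf P^{j-1}q_k)(\lambda(0))\big].$$
Constants do not contribute, since $\tilde X_0$ is centered. Thus $d_{j+2}=(z+z^2)d_{j+1}-z^3d_j$ for $j\ge1$. Summing this recurrence proves (4).

**Test 2.** On $\Theta_M$, (15) bounds $c_1$ away from zero. Moreover, $z$ stays in a compact subset of $(0,1)$, and $F\ge1$. The functions in (4), and $\Delta$, are therefore Lipschitz on a neighborhood of fixed radius of the true cumulants. By (14), the first statistic equals $\Delta+O_P(\sqrt{M/T})$. By Proposition 3.4, $\Delta$ is zero under the null and at least $2v/A^2$ under the alternative.

If $b=1$, then $\beta^2F-1=a^2v$. The second statistic uses only $\hat c_0,\hat c_1,\hat c_2$, so it equals $a^2v+O_P(T^{-1/2})$. This proves part 2.

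**Test 3.** Choose $s\in(0,1)$, depending only on $A$, such that $n\int e^{st}w(t)\,dt\le1-1/(2A)$. Summing over generations shows that the expected number of events born at least $\ell$ after the root of a cluster is at most $2Ae^{-s\ell}$.

A cluster of duration less than $\ell$ meets at most two adjacent bins. It contributes to none of the terms of $F$ and $G$ that Test 3 omits. By the cumulant formula behind (12), the Cauchy–Schwarz inequality and (13), the omitted part of each sum is at most
$$\mathbb E\big[S^3\mathbf 1_{\text{duration}\ge\ell}\big]\lesssim e^{-s\ell/2}.$$
Take $C_1=1/s$. By (14), the statistic equals $\Delta+O_P\big((\log T)\sqrt{M/T}\big)$. Proposition 3.4 gives part 3. ∎

## Appendix D. Proofs of Theorem 3.1 and Corollary 3.2

**Upper bounds.** For $T<2$, a large $C$ makes the alternative empty. Let $T\ge 2$.

If $K\le MT$, use Test 1 with an orthonormal basis of the centered functions that are constant on the cells. Then $|\mu(u\phi)|^2=v(\phi)$. If $K>MT$, use Test 2, since $\Phi_K\subset\Phi_\infty$. When $b=1$ is known, switch between the tests at $K=T$.

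**Lower bounds.** It is enough to treat finite $K$, because $\Phi_\infty$ contains $\Phi_{2\lceil MT\rceil}$. Take
$$\theta=(M,\tfrac12,1),\qquad J=\lfloor K/2\rfloor,\qquad\psi_k=\mathbf 1_{B_{2k-1}}-\mathbf 1_{B_{2k}},\qquad h^2=\eta\min(r,1),$$
with $\eta\in(0,1)$. Then $\sigma^2\ge2/3$ and $\phi_\xi\in\Phi_K$. Since $v\le1/3$, both $\theta$ and $\theta'$ belong to $\Theta_M$.

In Theorem 3.3 we have $x\lesssim\eta$. For small $\eta=\eta(\varepsilon)$, the mixture is therefore within $\varepsilon/2$ of the null law $P_{\theta',1}$. With the rate for known decay, we also have $y\le\eta$. By the triangle inequality, the mixture is then within $\varepsilon/2$ of $P_{\theta,1}$ for small $\eta$.

By Markov's inequality, with probability at least $1-\varepsilon/2$, at least half of the $|\xi_k|$ exceed $\varepsilon h/4$. On this event,
$$v(\phi_\xi)=\frac{\sigma^2}J\sum_k\xi_k^2\ge\frac{\sigma^2\varepsilon^2h^2}{32}.$$
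Every test thus has risk at least $1-\varepsilon$ at this separation. ∎

**Hölder links.** Divide $[0,1]^q$ into $l^q$ equal cubes, with $l=\lceil T^{2/(4s+q)}\rceil$.

For the upper bound, let $u$ be an orthonormal basis of the centered piecewise polynomials of degree less than $s$. Its size is $K\lesssim l^q$. Taylor's formula gives $v(\phi)-|\mu(u\phi)|^2\lesssim l^{-2s}$. Test 1 therefore attains the rate $l^{-2s}+l^{q/2}/T\asymp T^{-4s/(4s+q)}$. Test 2 attains $\sqrt{M/T}$.

For the lower bound, fix a nonzero smooth function $\psi$ with compact support in $(0,1)^q$, mean zero and $|\psi|\le1$. Let the $\psi_k$ be its rescaled copies on the $J=l^q$ cubes, so that $\sigma^2=\int\psi^2$. Take $h^2=\eta r$, where $r\le1$ is the claimed rate. Then $h\lesssim\sqrt\eta\,l^{-s}$, so $\phi_\xi-1$ is in the Hölder ball for small $\eta$. Also $x\lesssim\eta$, and the preceding argument applies. ∎

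## Appendix E. Proofs of Theorem 3.5 and Corollary 3.6

Let $\nu$ be the law of $|a|\phi(\kappa)$. The inhibition level
$$x(t)=|a|\sum_{T_i\le t}e^{-(t-T_i)}\phi(\kappa_i)$$
is a Markov process. It decays exponentially, and jumps at rate $(m-x)_+$ by amounts of law $\nu$.

On densities $f$ on $(0,\infty)$, a period of length $t$ without events acts by $\mathsf S_t$, and an event acts by $\mathsf J$, where
$$\mathsf S_tf(y)=e^tf(ye^t)\exp\Big(-\int_0^t(m-ye^u)_+\,du\Big),\qquad\mathsf Jf=\big((m-\cdot)_+f\big)*\nu .$$
We look for a common eigenfunction of these operators. This is the mechanism behind Burke's theorem and quasi-reversibility in queueing theory (Kelly, 1979). The difficulty is to obtain a nonnegative $\nu$.

**Proof of (i).** Let $\rho=m-1$, and define
$$\pi(x)=e^{-x}\quad(0\le x\le m),\qquad\pi(x)=e^{-m}(m/x)^m\quad(x>m).$$
Then $1+x\pi'(x)/\pi(x)=(m-x)_+-\rho$. Integrating this identity along $x=ye^u$ gives
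$$\mathsf S_t\pi=e^{-\rho t}\pi.\tag{16}$$

The function $\Pi(x)=e^x\pi(x)\mathbf 1_{x\ge0}$ is nondecreasing: it equals $1$ on $[0,m]$ and has logarithmic derivative $1-m/x$ beyond $m$. Let $\mathsf U$ be the uniform law on $[0,m]$. Define the locally finite nonnegative measures
$$\tilde\nu=\frac\rho m\sum_{k\ge0}\mathsf U^{*k}*d\Pi,\qquad\nu(dy)=e^{-y}\,\tilde\nu(dy).$$
By construction, $m(\delta_0-\mathsf U)*\tilde\nu=\rho\,d\Pi$. On $x\ge0$, the distribution function of $m(\delta_0-\mathsf U)$ is $(m-x)_+$. Hence
$$\int_{[0,x]}\big(m-(x-y)\big)_+\,\tilde\nu(dy)=\rho\,\Pi(x).$$
Multiplying by $e^{-x}$, and using $\pi(x)=e^{-x}$ on $[0,m]$, gives
$$\mathsf J\pi=\rho\pi.\tag{17}$$

Direct integration gives
$$\int(m-x)_+\pi=m-1+e^{-m}=\rho\int\pi.$$
So (17) shows that $\nu$ is a probability measure. It is not degenerate, because $\nu(\{0\})=\rho/m$. Since $(m-x)_+\pi$ has compact support, (17) also shows that $\nu$ has the same finite moments as $\pi$, namely those of order less than $m-1$.

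Next,
$$\int x\pi=1+e^{-m}\frac{m+2}{m-2},\qquad\int x(m-x)_+\pi=m-2+(m+2)e^{-m}.$$
Taking first moments in (17) shows that the mean of $\nu$ is the stated value of $|a|$. For uniform marks, let $\phi$ be the quantile function of $\nu$ divided by $|a|$.

Normalize $\pi$ to be a probability density, and draw $x(0)$ from it. Consider the outcome that the events in $(0,T]$ are exactly $t_1<\dots<t_k$ and that $x(T)=y$. By (16) and (17), its density is
$$\mathsf S_{T-t_k}\mathsf J\cdots\mathsf S_{t_2-t_1}\mathsf J\,\mathsf S_{t_1}\pi(y)=\rho^ke^{-\rho T}\pi(y).$$
Thus the event times are Poisson with rate $\rho$, and $\pi$ is invariant. The two-sided stationary extension satisfies (1), because $e^{-(t-s)}x(s)\to0$ in probability as $s\to-\infty$. ∎

**Proof of (ii).** Here $\nu=p\delta_0+(1-p)pe^{-py}dy$. Let $\rho=pm$, and let $\pi$ now be the Gamma density with shape $(1-p)m$ and scale one.

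The Laplace transform of $\nu$ is $p(1+u)/(p+u)$. That of $(m-x)\pi$ is $m(p+u)/(1+u)$ times the transform of $\pi$. Hence $\big((m-x)\pi\big)*\nu=\rho\pi$, and
$$\|\mathsf J\pi-\rho\pi\|_1=\epsilon_m:=\int(x-m)_+\pi\le\frac1p\int e^{p(x-m)}\pi=\frac1p\,e^{-m(p+(1-p)\log(1-p))}.$$
Note that $p+(1-p)\log(1-p)>0$. Since $1+x\pi'/\pi=m-x-\rho$, we also have
$$\mathsf S_t\pi(y)=e^{-\rho t}\pi(y)\exp\Big(-\int_0^t(ye^u-m)_+\,du\Big).$$

Start from $\pi$. Compare the joint law of the event times in $(0,t]$ and $x(t)$ with the product of the Poisson law and $\pi$, as $t\to0$.

- Paths with no event contribute at most $\epsilon_mt+o(t)$ to the $L^1$ distance, by the formula for $\mathsf S_t\pi$.
- Paths with one event contribute $\epsilon_mt+o(t)$, because $\mathsf S_t$ is strongly continuous and $\mathsf J$ is bounded on $L^1$.
- The remaining paths contribute $O(t^2)$, because both rates are at most $m$.

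By the Markov property, these errors add over successive intervals. Letting the step tend to zero, the event times on any $(0,t]$ are within $\epsilon_mt$ of Poisson in total variation.

Couple this process with a stationary one, $\tilde x$, by thinning the same marked Poisson measure. Events that belong to only one process occur at rate at most $|x-\tilde x|$. Both initial means are at most $m$, so Gronwall's inequality gives
$$\mathbb E|x(t)-\tilde x(t)|\le2me^{-(1-|a|)t}.$$
The probability of any such event after time $m$ is therefore $O(me^{-(1-|a|)m})$. On the window $(m,m+T]$, the total error is at most
$$(m+T)\epsilon_m+O\big(me^{-(1-|a|)m}\big)\le CTe^{-cm}.\qquad∎$$

**Proof of Corollary 3.6.** Take the marks uniform on $[0,1]$, and write $\{\cdot\}$ for the fractional part. For independent uniform variables $U_1,\dots,U_J$, put
$$\phi_U(\kappa)=\phi\big(\{J\kappa+U_{\lceil J\kappa\rceil}\}\big).$$
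Every $\phi_U$ has the same distribution as $\phi$.

Let $k_i=\lceil J\kappa_i\rceil$ and $\kappa'_i=\{J\kappa_i+U_{k_i}\}$. For every value of $U$, the sequence $(T_i,\kappa'_i)$ is the stationary process with link $\phi$, and the $k_i$ are i.i.d. uniform and independent of it. Hence $(T_i,\kappa'_i,k_i)_i$ is independent of $U$.

The observed marks are
$$\kappa_i=\big(k_i-1+\{\kappa'_i-U_{k_i}\}\big)/J.$$
Condition on $(T_i,\kappa'_i,k_i)_i$. If the $k_i$ of the events in $(0,T]$ are distinct, the fractional parts in this formula are independent and uniform. The intensity is at most $m$, so a repetition has probability at most $(mT)^2/(2J)$.

Thus $\mathbb E_UP_{\theta,\phi_U}$ is within $(mT)^2/(2J)$ of the law of the same event times with independent marks. Apply Theorem 3.5, bound the infimum of the power by its average over $U$, and let $J\to\infty$. ∎
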